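\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Mean Field Analysis of Neural Networks:\\ A Central Limit Theorem for ReLU and Other Rough Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a functional central limit theorem for wide networks with one hidden layer, trained by stochastic gradient descent, when the activation is not smooth. The theorem covers ReLU. For data with a regular density it covers every activation whose derivative is the sum of a square integrable function and a bounded function. Convergence holds in every negative Sobolev space of order greater than $(d+3)/2$, where $d$ is the input dimension. If the activation is singular at the origin, the result holds until the mean-field weights reach $w=0$; for ReLU this never happens if $|c|\le|w|$ at initialization. Examples show that the integrability exponent, the Sobolev order and the time horizon are sharp.
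\end{abstract}

\section{Introduction}

When a wide network with one hidden layer is trained by gradient methods, the empirical measure of its parameters follows a deterministic transport equation \cite{CB,MMN,RVE,SSLLN}. Sirignano and Spiliopoulos \cite{SSCLT} proved that, under stochastic gradient descent (SGD), the fluctuations around this limit are asymptotically Gaussian. Their central limit theorem (CLT) requires an activation in $C_b^\infty$ and compactly supported data and initial weights. It holds in a negative Sobolev space of order $J\ge 3\lceil (d+1)/2\rceil+7$. This paper extends the CLT to ReLU and to much rougher activations, allows unbounded data and, in the main cases, unbounded weights, and lowers the Sobolev order to its optimal value.

Smoothness enters the existing theory in two ways. The limiting stochastic partial differential equation (SPDE) pairs a distribution of high order with the activation and its derivative. In addition, each SGD step is linearized. For ReLU, the pairing is not defined by Sobolev duality, and an SGD step is a discontinuous function of the weights. We therefore follow the displacement of each hidden unit from its mean-field trajectory. We linearize only the drift, after averaging it over the data, and only along almost every trajectory. The noise needs only to be continuous in mean square. This expresses the fluctuations, up to a vanishing error, as a bounded linear function of two sums of independent random variables.

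Several later papers have developed the CLT for smooth activations. Descours, Guillin, Michel and Nectoux \cite{DGMN} allow mini-batches and added noise. Their CLT assumes a $C_b^\infty$ activation and compactly supported initial weights, and its Sobolev order is at least $4\lceil (d+1)/2\rceil+7$ in our notation. The law of the limit and nonlinear observables are studied in that framework in \cite{DGLMNS,DL}. Gess, Gvalani and Konarovskyi \cite{GGK} obtain rates for a continuum model of SGD with regular coefficients. Chen, Rotskoff, Bruna and Vanden-Eijnden \cite{CRBV} prove a CLT for gradient flow when the activation has a Lipschitz second derivative, and they note that ReLU is excluded. We know of no earlier mean-field CLT for SGD with a non-differentiable activation.

Several ideas below come from earlier work. The description of fluctuations by linearized trajectories and a Volterra equation is taken from \cite{CRBV}, which builds on \cite{BH}. Smoothing of ReLU by the data was used in \cite{CB,Woj}. The invariant cone $|c|\le|w|$ is the device by which Wojtowytsch \cite{Woj} constructs the mean-field ReLU flow, and well-posedness for sub-Gaussian initial laws is studied in \cite{PPP}. The use of a differentiable mean field together with merely continuous noise is classical in stochastic approximation \cite{Sacks}.

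We now describe the model. A hidden unit has parameters $\theta=(c,w)\in\R^{1+d}$. The activation $\sigma$ is locally absolutely continuous, and $\sigma'$ is a fixed real-valued Borel function that equals the derivative wherever the derivative exists. Put
\[
\phi(\theta,x)=c\sigma(w\cdot x),\qquad
\psi(\theta,x)=\big(\sigma(w\cdot x),\,c\sigma'(w\cdot x)x\big),\qquad
g_\nu(x)=\int\phi(\theta,x)\,\nu(d\theta).
\]
Given samples $(x_k,y_k)$ and a learning rate $\alpha>0$, SGD for the square loss is
\begin{equation}\label{SGD}
\theta^i_{k+1}=\theta^i_k+\frac{\alpha}{N}\big(y_k-g_{\nu^N_k}(x_k)\big)\psi(\theta^i_k,x_k),
\qquad \nu^N_k=\frac1N\sum_{i=1}^N\delta_{\theta^i_k}.
\end{equation}
The time-rescaled empirical measure is $\mu^N_t=\nu^N_{\fl{Nt}}$. We write $[a]=1+|a|$ and $\ell(x,y)=1+|x|+|y|$.

\begin{assumption}\label{A1}
The samples are i.i.d.\ with law $\pi$, $\int\ell^2[x]^2\,d\pi<\infty$, and one of the following holds.
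\begin{itemize}
\item[(A)] $\sigma'$ is bounded and Lipschitz. In addition, $\sigma'$ is differentiable or the initial law $\bar\mu_0$ has a density.
\item[(B)] $\sigma(z)=a_1z+a_2z_+$. The images of $|x|^2\pi$ and $y|x|\pi$ under $(x,y)\mapsto x/|x|$ have bounded densities $q_0$ and $q_1$ on the unit sphere. In addition, $q_0$ and $q_1$ are continuous or $\bar\mu_0$ has a density.
\item[(C)] $\sigma'\in L^2(\R)+L^\infty(\R)$. The input has a density $p_0$. With $p_j=\E(y^j\mid x)\,p_0$, the functions $p_0,p_1$ are locally Lipschitz and
$p_0+p_2+|\nabla p_0|+|\nabla p_1|\le C[x]^{-d-5}$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{A2}
The initial values $u_i=\theta_0^i$ are i.i.d.\ with law $\bar\mu_0$ and independent of the samples, and one of the following holds.
\begin{itemize}
\item[(I)] Either (A) holds, or (C) holds and $\sigma$ is $C^2$ near $0$. Also, $\int e^{p|u|}\bar\mu_0(du)<\infty$ for all $p$.
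\item[(II)] (B) holds, $\int|u|^4\bar\mu_0(du)<\infty$, and $\bar\mu_0$ is carried by $\{|c|\le|w|,\ w\ne0\}$.
\item[(III)] (B) or (C) holds, and $\bar\mu_0$ has compact support in $\{w\neq0\}$.
\end{itemize}
\end{assumption}

\begin{remark}
The setting of \cite{SSCLT} is a special case of (A) and (I). Condition (B) covers ReLU and leaky ReLU. For square integrable label noise independent of $x$, it holds if $\E(y\mid x)$ is continuous with polynomial growth and $x$ is standard Gaussian, or uniform on the sphere, or equal to $(\tilde x,1)$ with $\tilde x$ standard Gaussian. The last choice gives a network with biases. Condition (II) allows $c$ uniform on $[-1,1]$ with $w$ uniform on the sphere, and also Gaussian $w$ with $c=\pm|w|$. Conditions (C) and (I) allow Gaussian data and Gaussian weights with the hard tanh, or with $(z-1)_+^{\beta}$ for $1/2<\beta\le1$.
\end{remark}

\subsection{Law of Large Numbers}

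Let $(\cdot,\cdot)_\pi$ and $\norm{\cdot}_\pi$ be the inner product and norm of $L^2(\pi)$, extended componentwise to vector-valued functions. We regard $\phi(\theta)$ and $\psi(\theta)$ as functions of $x$ and set $v_\nu(\theta)=\alpha(y-g_\nu,\psi(\theta))_\pi$. The mean-field trajectories solve
\begin{equation}\label{flow}
X_t(u)=u+\int_0^t v_s(X_s(u))\,ds,\qquad v_t=v_{\bar\mu_t},\qquad \bar\mu_t=\bar\mu_0\circ X_t^{-1},
\end{equation}
for $\bar\mu_0$-almost every $u$. Thus $\partial_t\bar\mu_t+\operatorname{div}(v_t\bar\mu_t)=0$. Call a measurable solution \emph{admissible} if, on each compact time interval, $[X_t(u)]\le C[u]$ and, in case (III), the $w$-component of $X_t(u)$ is bounded away from zero uniformly in $u$. Write $H^{-J}=H^{-J}(\R^{1+d})$.

\begin{theorem}\label{LLN}
Under Assumptions \ref{A1} and \ref{A2}, equation \eqref{flow} has a unique maximal admissible solution, defined on an interval $[0,T_*)$ with $T_*>0$. In cases (I) and (II), $T_*=\infty$. In case (III), if $T_*<\infty$ then
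\[
\liminf_{t\uparrow T_*}\operatorname{dist}(\operatorname{supp}\bar\mu_t,\{w=0\})=0.
\]
For $T<T_*$ and $J>(d+3)/2$, $\sup_{t\le T}\norm{\mu^N_t-\bar\mu_t}_{H^{-J}}\to0$ in probability.
\end{theorem}

\subsection{Main Result: A Central Limit Theorem without Smoothness}

The fluctuations of the empirical measure and of the network output are
\[
\eta^N_t=\sqrt N(\mu^N_t-\bar\mu_t),\qquad \gamma^N_t=\sqrt N(g_{\mu^N_t}-g_{\bar\mu_t}).
\]
Their limit is built from two independent Gaussian objects. The first is the centered Gaussian field $\G$ on $L^2(\bar\mu_0)$ with covariance $\operatorname{Cov}_{\bar\mu_0}$. It acts coordinatewise on Hilbert-valued functions. The second is a white noise $W$ with intensity $dt\,\pi(dx,dy)$. Let $r_t=y-g_{\bar\mu_t}$ and
\[
b_t(u,x,y)=\alpha r_t(x,y)\psi(X_t(u),x)-v_t(X_t(u)),\qquad
B_t(u)=\int_0^t\!\!\int b_s(u,x,y)\,W(ds,dx,dy).
\]
Lemma \ref{L:flow} shows that $v_t$ is differentiable at $X_t(u)$ for $dt\otimes\bar\mu_0$-almost every $(t,u)$. Let $a_t(u)$ be its Jacobian matrix there, and $a_t(u)=0$ elsewhere.

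\begin{theorem}\label{CLT}
Suppose Assumptions \ref{A1} and \ref{A2} hold. Let $T<T_*$ and let $J>(d+3)/2$ be real. The linear system
\begin{equation}\label{system}
\begin{aligned}
\xi_t(u)&=\int_0^t\Big\{a_s(u)\xi_s(u)-\alpha\big(\bar\gamma_s,\psi(X_s(u))\big)_\pi\Big\}ds+B_t(u),\\
\bar\gamma_t&=\G\big(\phi(X_t)\big)+\int\psi(X_t(u))\cdot\xi_t(u)\,\bar\mu_0(du)
\end{aligned}
\end{equation}
has a unique solution with continuous paths in $L^2(\bar\mu_0;\R^{1+d})\times L^2(\pi)$. Define
\begin{equation}\label{etabar}
\la f,\bar\eta_t\ra=\G\big(f(X_t)\big)+\int\nabla f(X_t(u))\cdot\xi_t(u)\,\bar\mu_0(du).
\end{equation}
Then $(\bar\eta,\bar\gamma)$ is a continuous centered Gaussian process in $H^{-J}\times L^2(\pi)$, and
\[
(\eta^N,\gamma^N)\overset{d}{\longrightarrow}(\bar\eta,\bar\gamma)
\quad\text{in the Skorokhod space }D_{H^{-J}\times L^2(\pi)}([0,T]).
\]
For every $f\in C_c^\infty(\R^{1+d})$ the limit satisfies the SPDE
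\begin{equation}\label{SPDE}
\begin{aligned}
\la f,\bar\eta_t\ra={}&\la f,\bar\eta_0\ra+\int_0^t\la v_s\cdot\nabla f,\bar\eta_s\ra\,ds\\
&-\alpha\int_0^t\!\!\int\la\phi(\cdot,x),\bar\eta_s\ra\,\la\psi(\cdot,x)\cdot\nabla f,\bar\mu_s\ra\,d\pi\,ds+\la f,\bar M_t\ra.
\end{aligned}
\end{equation}
Here all pairings with $\bar\eta_s$ are given by \eqref{etabar}, so that $\la\phi(\cdot,x),\bar\eta_s\ra=\bar\gamma_s(x)$. The process $\bar M$ is a centered Gaussian martingale, independent of $\bar\eta_0$, with
\[
\operatorname{Var}\la f,\bar M_t\ra=\alpha^2\int_0^t\operatorname{Var}_\pi\big(r_s(x,y)\la\psi(\cdot,x)\cdot\nabla f,\bar\mu_s\ra\big)\,ds.
\]
\end{theorem}

Equation \eqref{SPDE} is the SPDE of \cite{SSCLT}. Under the hypotheses of that paper, Theorem \ref{CLT} gives convergence to the same process in a stronger topology. For rough activations, \eqref{SPDE} has no meaning for a general $H^{-J}$-valued process, so we assert uniqueness only for \eqref{system}.

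The following examples mark three limits of the theorem. In them, $e$ is a unit vector.

\begin{proposition}\label{sharp}
\begin{itemize}
\item[(i)] (Sobolev order.) Let $\sigma=\tanh$, $x=e$, $y$ a uniform random sign and $\bar\mu_0=\delta_{(0,e)}$. Then $\eta^N$ does not converge in distribution in $D_{H^{-J}}([0,T])$ for any $T>0$ and $J\le(d+3)/2$.
\item[(ii)] (Regularity.) Let $d\ge2$, $\sigma(z)=z_+^\beta$ with $0<\beta\le1$, $x$ standard Gaussian, $y$ an independent uniform sign and $\bar\mu_0=\delta_{(1,e)}$. If $\beta>1/2$, Theorem \ref{CLT} applies. If $\beta\le1/2$, then for no $T>0$, $J>(d+3)/2$ and deterministic $\bar\mu\in C([0,T];H^{-J})$ does $\sqrt N(\mu^N-\bar\mu)$ converge in distribution in $D_{H^{-J}}([0,T])$ to a continuous process.
\item[(iii)] (Time horizon.) Let $d=1$, $\sigma(z)=z_+$, $\sigma'(0)=0$ and $y=-1$. Let $x$ have a smooth even density supported in $[-1,1]$, and let $\bar\mu_0=\delta_{(c_0,1)}$ with $c_0>1$. Then $T_*<\infty$ and $\bar\mu$ extends continuously to $T_*$. For some $f\in C_c^\infty$, $\la f,\eta^N_{T_*}\ra$ converges in distribution to $Z_+$, where $Z$ is a nondegenerate centered Gaussian variable.
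\end{itemize}
\end{proposition}

By (ii), $L^2$ in (C) cannot be replaced by $L^p$ with $p<2$. By (iii), the cone in (II) cannot be widened to $|c|\le(1+\epsilon)|w|$.

\subsection{Outline of Paper}

Section \ref{S:Sob} records the facts about Sobolev spaces that we need. Section \ref{S:prelim} constructs the mean-field flow and derives the equation for the displacements. Section \ref{S:bounds} bounds them and Section \ref{S:lin} linearizes their equation. Section \ref{S:unique} solves the limiting system. The two theorems are proved in Section \ref{S:main}, and Proposition \ref{sharp} in Section \ref{S:sharp}. Section \ref{S:concl} concludes. The estimates on averages over the data are proved in the appendix.

\section{Sobolev Spaces}\label{S:Sob}

The norm of $H^{-J}$ is given by $\norm{\mu}_{-J}^2=\int_{\R^{1+d}}|\hat\mu(k)|^2(1+|k|^2)^{-J}dk$. The integral of $|k|^2(1+|k|^2)^{-J}$ is finite exactly when $J>(d+3)/2$. For such $J$, dominated convergence shows that $\theta\mapsto\delta_\theta\in H^{-J}$ is bounded and $C^1$ with bounded derivative. For smaller $J$, no nonzero directional derivative of $\delta_\theta$ belongs to $H^{-J}$. Restricting the integral to $|k|\le1$ gives
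\begin{equation}\label{lower}
\norm{\delta_\theta-\delta_{\theta'}}_{-J}\ge C^{-1}\min(1,|\theta-\theta'|).
\end{equation}
For an integer $J'\ge J$, restriction to a bounded domain maps $H^{-J}$ continuously into the space $W^{-J',2}$ used in \cite{SSCLT}.

\section{Preliminary Calculations}\label{S:prelim}

\subsection{Averaging over the data}

In case (III) we modify the model near $w=0$. Fix $\delta>0$ and a smooth $\chi:\R^d\to[0,1]$ that vanishes on $\{|w|\le\delta/2\}$ and equals one on $\{|w|\ge\delta\}$. In cases (I) and (II), take $\chi\equiv1$. Set
\[
S(w,x)=\chi(w)\sigma(w\cdot x),\qquad S'(w,x)=\chi(w)\sigma'(w\cdot x)x+\sigma(w\cdot x)\nabla\chi(w).
\]
In Sections \ref{S:prelim}--\ref{S:unique}, all objects are defined using $\phi=cS$ and $\psi=(S,cS')$. The cutoff is removed in Section \ref{S:main}. Constants $C$ may depend on the model, $T$, $J$ and $\delta$, but not on $N$, $i$, $u$ or $\nu$.

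In case (II), let $O=\R^d\setminus\{0\}$ and $\lambda(w)=1/|w|$. Otherwise let $O=\R^d$ and $\lambda\equiv1$. Put $U=\R\times O$. For a probability measure $\nu$ with $m(\nu):=\int[\theta]^2d\nu<\infty$, define $A_\nu(w)=(y-g_\nu,S'(w))_\pi$.

\begin{lemma}\label{L:avg}
\begin{itemize}
\item[(a)] For all $w,w'\in\R^d$, we have $|S(w,x)|\le C[w][x]$, $\norm{\ell S'(w)}_\pi\le C$ and $\norm{\ell(S(w)-S(w'))}_\pi\le C|w-w'|$.
\item[(b)] The map $w\mapsto\ell S(w)\in L^2(\pi)$ is $C^1$ on $O$, with derivative $\ell S'(w)$.
\item[(c)] For $w\in O$ and $w'\in\R^d$, we have $|A_\nu(w')-A_\nu(w)|\le Cm(\nu)\lambda(w)|w'-w|$.
\item[(d)] Either every $A_\nu$ is differentiable on $O$, or $\bar\mu_0$ has a density.
\end{itemize}
\end{lemma}

The proof is in Appendix \ref{App}. By (b), $\theta\mapsto\ell\psi(\theta)$ is continuous from $U$ to $L^2(\pi)$, and $\phi$ is $C^1$ on $U$ with derivative $\psi$. By (a), for all $\theta,\theta'$,
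\begin{gather}
|g_\nu(x)|\le C_0m(\nu)[x],\qquad \norm{\ell\psi(\theta)}_\pi\le C[\theta],\qquad
\norm{\phi(\theta)-\phi(\theta')}_\pi\le C([\theta]+[\theta'])|\theta-\theta'|,\label{basic}\\
|v_\nu(\theta)|\le C\norm{y-g_\nu}_\pi[\theta],\qquad |v_\nu(\theta)-v_{\nu'}(\theta)|\le C\norm{g_\nu-g_{\nu'}}_\pi[\theta].\label{vbound}
\end{gather}
Writing $c'A_\nu(w')-cA_\nu(w)=(c'-c)A_\nu(w')+c(A_\nu(w')-A_\nu(w))$ and using (a) and (c), we also get
\begin{equation}\label{vLip}
|v_\nu(\theta')-v_\nu(\theta)|\le Cm(\nu)\big(1+|c|\lambda(w)\big)|\theta'-\theta|,\qquad \theta=(c,w)\in U,\quad\theta'\in\R^{1+d}.
\end{equation}
The constant in \eqref{vLip} depends on only one of the two points. This matters for ReLU, because SGD does not preserve the cone $|c|\le|w|$.

\subsection{The mean-field flow}

Let $L(u)=C$ in case (II) and $L(u)=C[u]$ otherwise, with $C\geq 1$ sufficiently large. In every case,
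\begin{equation}\label{moments}
\int[u]^4e^{pL(u)}\,\bar\mu_0(du)<\infty\qquad\text{for all }p.
\end{equation}

\begin{lemma}\label{L:flow}
Equation \eqref{flow} has a unique solution on $[0,\infty)$ such that, for each $T$, $[X_t(u)]\le C_1[u]$ on $[0,T]$ for some $C_1$. Almost every trajectory stays in $U$, and
\begin{equation}\label{Lip}
|v_t(\theta)-v_t(X_t(u))|\le L(u)|\theta-X_t(u)|,\qquad t\le T,\quad \theta\in\R^{1+d}.
\end{equation}
Moreover, $v_t$ is differentiable at $X_t(u)$ for almost every $(t,u)$, and $|a_t(u)|\le L(u)$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the closed set of $Z\in C([0,t_0];L^2(\bar\mu_0;\R^{1+d}))$ with $[Z_t(u)]\le2[u]$. For $Z\in\mathcal K$, let $v^Z_t$ be the field $v_\nu$ with $\nu=\bar\mu_0\circ Z_t^{-1}$. On $[0,t_0]\times U$ it is continuous, locally Lipschitz in $\theta$, and of linear growth. Let $\Phi(Z)_t(u)$ be its integral curve starting at $u$.

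In case (II) we must check that this curve stays in $U$. Since $\sigma(z)=z\sigma'(z)$, the quantity $c^2-|w|^2$ is constant along it. Also $|v^Z_t(\theta)|\le C|\theta|$. Hence $|c_t|\le|w_t|$ and $\sqrt2|w_t|\ge e^{-Ct}|u|>0$. In particular $|c_t|\lambda(w_t)\le1$.

For $t_0$ small, depending only on an upper bound for $m(\bar\mu_0)$, $\Phi$ maps $\mathcal K$ to itself. By \eqref{basic}--\eqref{vLip} and Gronwall's inequality,
\[
|\Phi(Z)_t(u)-\Phi(Z')_t(u)|\le C[u]e^{t_0L(u)}\int_0^t\norm{Z_s-Z'_s}_{L^2(\bar\mu_0)}\,ds.
\]
By \eqref{moments}, an iterate of $\Phi$ is a contraction. Its fixed point solves \eqref{flow} on $[0,t_0]$. The chain rule gives
\[
\frac{d}{dt}\norm{r_t}_\pi^2=-\frac2\alpha\int|v_t|^2\,d\bar\mu_t\le0,
\]
so $[X_t(u)]\le e^{Ct\norm{r_0}_\pi}[u]$ by \eqref{vbound}. The moment conditions and the cone condition are therefore inherited by $\bar\mu_{t_0}$, and $m(\bar\mu_t)$ is bounded a priori on bounded time intervals. Restarting gives a global solution. Inequality \eqref{Lip} follows from \eqref{vLip}. The Gronwall estimate above, applied to this solution and any other, proves uniqueness.

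If every $A_\nu$ is differentiable on $O$, then $v_t$ is differentiable on $U$. Otherwise $\bar\mu_0$ has a density. In that case $v_t$ is differentiable Lebesgue-almost everywhere in $U$, by Rademacher's theorem. The backward flow of $v$ is locally Lipschitz on its open domain, so it maps null sets to null sets. Hence $\bar\mu_t$ has a density, which proves the differentiability claim. The bound on $a_t$ follows from \eqref{Lip}.
\end{proof}

\subsection{The pre-limit equation}

Fix $T$. Unless otherwise indicated, suprema over time are over $[0,T]$. It is convenient to clip the network output. Let $R=3C_0C_1^2m(\bar\mu_0)$, and let $\hat g_\nu(x)$ be the point of the interval from $-R[x]$ to $R[x]$ that is closest to $g_\nu(x)$. Until Section \ref{S:main}, we run \eqref{SGD} with $\hat g_{\nu^N_k}$ in place of $g_{\nu^N_k}$. Lemma \ref{L:bound} shows that, with probability tending to one, this changes nothing. Put
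\[
r^N_t=y-\hat g_{\mu^N_t},\qquad \hat\gamma^N_t=\sqrt N(r_t-r^N_t),\qquad v^N_t(\theta)=\alpha(r^N_t,\psi(\theta))_\pi.
\]
Then $|r^N_t|+|r_t|\le C\ell$ and $|v^N_t(\theta)|\le C[\theta]$. Since $|g_{\bar\mu_t}|\le R[x]$, we also have $|\hat\gamma^N_t|\le|\gamma^N_t|$.

Write $\Theta^i_t=\theta^i_{\fl{Nt}}$, $X^i_t=X_t(u_i)$ and $\Delta^i_t=\sqrt N(\Theta^i_t-X^i_t)$. The process
\[
M^i_t=\frac1{\sqrt N}\sum_{k<\fl{Nt}}\Big\{\alpha r^N_{k/N}(x_k,y_k)\psi(\theta^i_k,x_k)-v^N_{k/N}(\theta^i_k)\Big\}
\]
is a martingale given the initial values, and
\begin{equation}\label{Theta}
\Theta^i_t=u_i+\int_0^{\fl{Nt}/N}v^N_s(\Theta^i_s)\,ds+N^{-1/2}M^i_t.
\end{equation}
Subtracting \eqref{flow} gives
\begin{equation}\label{Delta}
\Delta^i_t=\int_0^t\Big\{\sqrt N\big(v_s(\Theta^i_s)-v_s(X^i_s)\big)-\alpha\big(\hat\gamma^N_s,\psi(\Theta^i_s)\big)_\pi\Big\}ds+M^i_t+V^i_t,
\end{equation}
where $V^i_t=-\sqrt N\int_{\fl{Nt}/N}^tv^N_s(\Theta^i_s)\,ds$ satisfies $|V^i_t|\le CN^{-1/2}[\Theta^i_t]$.

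We treat the two fluctuation processes together. Let $H=H^{-J}\times L^2(\pi)$ and $F(\theta)=(\delta_\theta,\phi(\theta))$, so that
\[
Y^N_t:=(\eta^N_t,\gamma^N_t)=\sqrt N\int F\,d(\mu^N_t-\bar\mu_t).
\]
The map $F$ is $C^1$ on $U$ with $\norm{F'(\theta)}\le C[\theta]$. For all $\theta,\theta'$,
\begin{equation}\label{F}
\norm{F(\theta)}_H\le C[\theta]^2,\qquad\norm{F(\theta)-F(\theta')}_H\le C([\theta]+[\theta'])|\theta-\theta'|.
\end{equation}

\section{Uniform Bounds}\label{S:bounds}

\subsection{The driving terms}

Let $\kappa(u)=e^{(T+1)L(u)}$, so that $Le^{TL}\le\kappa$. Write $\kappa_i=\kappa(u_i)$ and $\mathcal H=L^2(\kappa^2\bar\mu_0;\R^{1+d})$. Define
\[
\zeta^N_t=\sqrt N\int F(X_t(u))\,(\mu^N_0-\bar\mu_0)(du),\qquad
B^N_t(u)=\frac1{\sqrt N}\sum_{k<\fl{Nt}}b_{k/N}(u,x_k,y_k).
\]
By \eqref{basic} and Doob's inequality,
\begin{equation}\label{Bbound}
\E\sup_t|B^N_t(u)|^2\le C[u]^2.
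\end{equation}

\begin{lemma}\label{L:drivers}
Let $\zeta_t=\G(F(X_t))$. Then $(\zeta,B)$ has continuous paths, and $(\zeta^N,B^N)\overset{d}{\to}(\zeta,B)$ in $D_{H\times\mathcal H}([0,T])$. Moreover, $\E\norm{B^N_T}_{\mathcal H}^2\to\E\norm{B_T}_{\mathcal H}^2$.
\end{lemma}

\begin{proof}
The process $\zeta^N$ depends only on the initial values and $B^N$ only on the samples, so they can be treated separately.

By \eqref{F}, the path $t\mapsto F(X_t(u))$ has norm at most $C[u]^2$ in the separable Hilbert space $W^{1,2}([0,T];H)$. The CLT holds for square integrable i.i.d.\ variables in a separable Hilbert space \cite{LT}, and $W^{1,2}([0,T];H)$ embeds continuously in $C([0,T];H)$. Hence $\zeta^N\overset{d}{\to}\zeta$.

The map $t\mapsto b_t\in L^2(\pi;\mathcal H)$ is continuous. Indeed, $\ell\psi(X_t(u))$ and $r_t/\ell$ are continuous in $L^2(\pi)$, the latter is uniformly bounded, and $\norm{b_t(u)}_\pi\le C[u]$, so dominated convergence applies. This gives the convergence of second moments. Next, approximate $b$ within $\epsilon$, uniformly in $t$, by a centered integrand that is piecewise constant in $t$ and has values in a finite-dimensional subspace of $\mathcal H$. For this integrand, convergence follows from Donsker's theorem. By Doob's inequality, the approximation changes $B^N$ and $B$ by processes whose supremum norms have second moment at most $4T\epsilon^2$. Let $N\to\infty$ and then $\epsilon\to0$.
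\end{proof}

\subsection{Bounds on the displacements}

Set
\[
\rho_i=[u_i]+\sup_t|M^i_t|,\qquad Q_N=\frac1N\sum_{i=1}^N\kappa_i^2\rho_i^2,\qquad \Lambda_N=1+\sup_t\norm{\gamma^N_t}_\pi,
\]
and let $\E_0$ denote expectation given the initial values.

\begin{lemma}\label{L:bound}
We have $\E_0\rho_i^2\le C[u_i]^2$. The sequences $Q_N$ and $\Lambda_N$ are tight, and
\begin{equation}\label{apriori}
\sup_t[\Theta^i_t]\le C\big([u_i]+N^{-1/2}\rho_i\big),\qquad \sup_t|\Delta^i_t|\le C\Lambda_N\kappa_i\rho_i.
\end{equation}
With probability tending to one, $\hat g_{\mu^N_t}=g_{\mu^N_t}$ for all $t\le T$.
\end{lemma}

\begin{proof}
Given the past, the second moment of $\theta^i_{k+1}-\theta^i_k$ is at most $CN^{-2}[\theta^i_k]^2$. Minkowski's inequality gives $(\E_0[\theta^i_k]^2)^{1/2}\le(1+C/N)^k[u_i]$. Doob's inequality then gives $\E_0\rho_i^2\le C[u_i]^2$, and $\E Q_N\le C$ by \eqref{moments}. Gronwall's inequality applied to \eqref{Theta} proves the first bound in \eqref{apriori}. In particular $[\Theta^i_t]\le C\rho_i$.

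By \eqref{Delta}, \eqref{Lip} and Gronwall's inequality,
\[
|\Delta^i_t|\le C\kappa_i\rho_i\Big(1+\int_0^t\norm{\gamma^N_s}_\pi ds\Big).
\]
This proves the second bound in \eqref{apriori}. Now use the identity
\begin{equation}\label{Ydec}
Y^N_t=\zeta^N_t+\frac1N\sum_{i=1}^N\sqrt N\big(F(\Theta^i_t)-F(X^i_t)\big).
\end{equation}
Together with \eqref{F}, it yields $\norm{\gamma^N_t}_\pi\le\norm{\zeta^N_t}_H+CQ_N(1+\int_0^t\norm{\gamma^N_s}_\pi ds)$. Therefore
\[
\Lambda_N\le\Big(1+\sup_t\norm{\zeta^N_t}_H+CQ_N\Big)e^{CTQ_N},
\]
which is tight. Finally, $\sup_tm(\mu^N_t)\le2C_1^2m(\mu^N_0)+C\Lambda_N^2Q_N/N$. With probability tending to one this is at most $3C_1^2m(\bar\mu_0)$, and then $|g_{\mu^N_t}|\le R[x]$ by \eqref{basic}.
\end{proof}

\section{Linearization and identification of the limiting equation}\label{S:lin}

The first lemma reduces averages of errors to the error of one hidden unit.

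\begin{lemma}\label{L:exch}
Let $e^N_1,\dots,e^N_N\ge0$ be such that the law of $(e^N_i,\Lambda_N)$ does not depend on $i$. Suppose that $e^N_1\to0$ in probability and $e^N_1\le C\Lambda_N[u_1]\kappa_1^3\rho_1$. Then $N^{-1}\sum_ie^N_i\to0$ in probability.
\end{lemma}

\begin{proof}
For fixed $K$, the variables $e^N_1\mathbf 1_{\{\Lambda_N\le K\}}$ are bounded in $L^2$, by Lemma \ref{L:bound} and \eqref{moments}. So their means tend to zero. These means equal those of $\mathbf 1_{\{\Lambda_N\le K\}}N^{-1}\sum_ie^N_i$. The claim follows from the tightness of $\Lambda_N$.
\end{proof}

The symmetry hypothesis will always hold because the hidden units are exchangeable. Define $\mathcal E^i$ by
\begin{equation}\label{lin}
\Delta^i_t=\int_0^t\Big\{a_s(u_i)\Delta^i_s-\alpha\big(\hat\gamma^N_s,\psi(X^i_s)\big)_\pi\Big\}ds+B^N_t(u_i)+\mathcal E^i_t.
\end{equation}

\begin{lemma}\label{L:rem}
We have
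\begin{equation}\label{noise}
\E\Big(\kappa_1^2\sup_t|M^1_t-B^N_t(u_1)|^2\Big)\to0,
\end{equation}
and $N^{-1}\sum_i[u_i]\kappa_i\sup_t|\mathcal E^i_t|\to0$ in probability.
\end{lemma}

\begin{proof}
By Lemma \ref{L:bound}, $\sup_t|\Delta^1_t|$ is tight, so $h_N:=\sup_t|\Theta^1_t-X^1_t|\to0$ in probability. The trajectory of $X^1$ is a compact subset of $U$ whose law does not depend on $N$. Consequently
\begin{equation}\label{psiconv}
\sup_t\norm{\ell(\psi(\Theta^1_t)-\psi(X^1_t))}_\pi\to0\quad\text{in probability}.
\end{equation}

We begin with the noise. Let $I_N=\sup_t\norm{r^N_t\psi(\Theta^1_t)-r_t\psi(X^1_t)}_\pi$. By Doob's inequality, the left side of \eqref{noise} is at most $C\E(\kappa_1^2I_N^2)$. For every $K$,
\[
\norm{(r^N_t-r_t)\psi(X^1_t)}_\pi\le KN^{-1/2}\Lambda_N+C\norm{\ell\psi(X^1_t)\mathbf 1_{\{|\psi(X^1_t)|>K\}}}_\pi.
\]
The set $\{\ell\psi(X^1_t):t\le T\}$ is compact in $L^2(\pi)$, hence uniformly square integrable. Thus the last term tends to zero as $K\to\infty$, uniformly in $t$, almost surely. With \eqref{psiconv}, this shows that $I_N\to0$ in probability. Also $I_N\le C[u_1]+CN^{-1/2}\rho_1$ by \eqref{apriori}. Therefore
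\[
\E(\kappa_1^2I_N^2)\le2\E\big(\kappa_1^2\min(I_N,C[u_1])^2\big)+CN^{-1}\E(\kappa_1^2\rho_1^2)\to0
\]
by dominated convergence. This proves \eqref{noise}.

We turn to the drift. Let
\[
\varepsilon(u,h)=\int_0^T\sup_{0<|z|\le h}\frac{|v_s(X_s(u)+z)-v_s(X_s(u))-a_s(u)z|}{|z|}\,ds.
\]
The integrand is at most $2L(u)$. By Lemma \ref{L:flow}, $\varepsilon(u,h)\downarrow0$ as $h\downarrow0$ for almost every $u$. Comparing \eqref{Delta} with \eqref{lin} gives
\[
\sup_t|\mathcal E^i_t|\le d_i+\sup_t|M^i_t-B^N_t(u_i)|+CN^{-1/2}\rho_i,
\]
where
\[
d_i=\varepsilon\Big(u_i,\sup_t|\Theta^i_t-X^i_t|\Big)\sup_t|\Delta^i_t|+\alpha T\Lambda_N\sup_t\norm{\psi(\Theta^i_t)-\psi(X^i_t)}_\pi.
\]
We have $d_1\to0$ in probability, because $h_N\to0$ and \eqref{psiconv} holds. Also $d_1\le C\Lambda_N\kappa_1^2\rho_1$. So Lemma \ref{L:exch} applies to $[u_i]\kappa_id_i$. The weighted average of the martingale errors tends to zero in mean, by \eqref{noise} and the Cauchy--Schwarz inequality. The last term contributes at most $CN^{-1/2}Q_N$.
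\end{proof}

We now solve \eqref{lin}. Let $P_{t,s}(u)$ solve $\partial_tP_{t,s}=a_t(u)P_{t,s}$ with $P_{s,s}=I$, so that $|P_{t,s}(u)|\le e^{TL(u)}$. For c\`adl\`ag paths $\gamma$ in $L^2(\pi)$ and $\beta$ in $\mathcal H$, define
\begin{equation}\label{Xi}
\Xi(\gamma,\beta)_t(u)=\beta_t(u)+\int_0^tP_{t,s}(u)\Big\{a_s(u)\beta_s(u)-\alpha\big(\gamma_s,\psi(X_s(u))\big)_\pi\Big\}ds.
\end{equation}
This solves the first equation of \eqref{system} with inputs $(\gamma,\beta)$. The integral in \eqref{Xi} is continuous in $t$ for almost every $u$. It is bounded by $\int_0^T\kappa(u)(|\beta_s(u)|+C[u]\norm{\gamma_s}_\pi)\,ds$, which belongs to $L^2(\bar\mu_0)$. Hence it is continuous in $L^2(\bar\mu_0)$. It follows that
\[
(\mathcal S\beta)_t=\int F'(X_t(u))\,\Xi(0,\beta)_t(u)\,\bar\mu_0(du)
\]
defines a linear map $D_{\mathcal H}([0,T])\to D_H([0,T])$ that is bounded for the supremum norms and preserves continuity. For $h\in L^2(\pi)$, let
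\[
k_{t,s}(u)h=-\alpha F'(X_t(u))P_{t,s}(u)\big(h,\psi(X_s(u))\big)_\pi,\qquad K_{t,s}=\int k_{t,s}(u)\,\bar\mu_0(du).
\]
The operator $k_{t,s}(u):L^2(\pi)\to H$ has rank at most $1+d$. In the Hilbert--Schmidt norm, it is continuous in $(t,s)$ and bounded by $C[u]^2\kappa(u)$.

\begin{lemma}\label{L:volterra}
There are remainders $R^N$ with $\sup_t\norm{R^N_t}_H\to0$ in probability such that
\begin{equation}\label{approx}
Y^N_t=\zeta^N_t+(\mathcal SB^N)_t+\int_0^tK_{t,s}\gamma^N_s\,ds+R^N_t.
\end{equation}
\end{lemma}

\begin{proof}
Write $\approx$ for equality up to such a remainder. We first expand $F$. Let
\[
e_i=\sup_t\norm{\sqrt N(F(\Theta^i_t)-F(X^i_t))-F'(X^i_t)\Delta^i_t}_H.
\]
Since $F$ is $C^1$ near the trajectory of $X^1$, $e_1\to0$ in probability. By \eqref{F} and \eqref{apriori},
\[
e_i\le\min\big(e_i,\,C\Lambda_N[u_i]\kappa_i\rho_i\big)+CN^{-1/2}\Lambda_N^2\kappa_i^2\rho_i^2.
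\]
Lemma \ref{L:exch} applies to the first term. The average of the second is $CN^{-1/2}\Lambda_N^2Q_N$. Hence $N^{-1}\sum_ie_i\to0$ in probability. Next, \eqref{lin} and Gronwall's inequality give
$|\Delta^i_t-\Xi(\hat\gamma^N,B^N)_t(u_i)|\le\kappa_i\sup_s|\mathcal E^i_s|$.
By \eqref{Ydec} and Lemma \ref{L:rem},
\begin{equation}\label{emp}
Y^N_t\approx\zeta^N_t+\int F'(X_t(u))\,\beta^N_t(u)\,\mu^N_0(du)+\int_0^t\Big(\int k_{t,s}\,d\mu^N_0\Big)\hat\gamma^N_s\,ds,
\end{equation}
where $\beta^N=\Xi(0,B^N)$. It remains to replace $\mu^N_0$ by $\bar\mu_0$.

The law of large numbers holds for integrable i.i.d.\ variables in a separable Banach space \cite{LT}. Apply it in the space of continuous functions from $\{0\le s\le t\le T\}$ to the Hilbert--Schmidt operators. It shows that $\int k_{t,s}\,d\mu^N_0\to K_{t,s}$ uniformly. By Lemma \ref{L:bound}, the last term of \eqref{emp} is therefore $\approx\int_0^tK_{t,s}\gamma^N_s\,ds$.

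For the middle term, note that $\beta^N$ depends only on the samples, that
\[
\beta^N_t(u)=B^N_t(u)+\int_0^ta_s(u)\beta^N_s(u)\,ds,
\]
and that $\E\sup_t|\beta^N_t(u)|^2\le C\kappa(u)^2[u]^2$ by \eqref{Bbound}. Fix $t'\le T$, and put $G(u)=F'(X_{t'}(u))$ and $\tau_N=\mu^N_0-\bar\mu_0$. Given the samples, the following integrals are centered averages of i.i.d.\ variables in $H$. Hence, by \eqref{moments},
\[
\E\Big\|\int GB^N_T\,d\tau_N\Big\|_H^2+\sup_s\E\Big\|\int Ga_s\beta^N_s\,d\tau_N\Big\|_H^2\le\frac CN\int[u]^4\kappa^4\,d\bar\mu_0\le\frac CN.
\]
Given the initial values, $t\mapsto\int GB^N_t\,d\tau_N$ is a martingale. Doob's inequality thus gives
$\E\sup_t\norm{\int G\beta^N_t\,d\tau_N}_H^2\le C/N$.
Use this at the finitely many points $t'$ of a grid of mesh $h$. With
$\varpi_h(u)=\sup_{|t-t'|\le h}\norm{F'(X_t(u))-F'(X_{t'}(u))}$, we obtain
\[
\limsup_{N\to\infty}\E\sup_t\Big\|\int F'(X_t)\beta^N_t\,d\tau_N\Big\|_H\le C\int\varpi_h(u)\kappa(u)[u]\,\bar\mu_0(du).
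\]
Since $\varpi_h(u)\le C[u]$ and $\varpi_h(u)\to0$ as $h\to0$, the left side is zero.
\end{proof}

\section{Uniqueness and the stochastic evolution equation}\label{S:unique}

The kernel $K$ is bounded and continuous. So, for $Z\in D_H([0,T])$, the Volterra equation
\[
Y_t=Z_t+\int_0^tK_{t,s}Y^{(2)}_s\,ds
\]
has a unique c\`adl\`ag solution $Y=\mathcal VZ$, where $Y^{(2)}$ is the $L^2(\pi)$-component of $Y$. Indeed, the $n$-th power of the integral operator has norm at most $(CT)^n/n!$. The linear map $\mathcal V$ is bounded for the supremum norm and preserves continuity.

\begin{lemma}\label{L:unique}
System \eqref{system} has a unique continuous solution, and $(\bar\eta,\bar\gamma)=\mathcal V(\zeta+\mathcal SB)$. This is a continuous centered Gaussian process that satisfies \eqref{SPDE}.
\end{lemma}

\begin{proof}
Let $(\xi,\bar\gamma)$ be a solution. On each set $\{L\le n\}$ the matrices $a_t$ are bounded, so Gronwall's inequality forces $\xi=\Xi(\bar\gamma,B)$ there, and hence almost everywhere. The second equation of \eqref{system} and the definition \eqref{etabar} then read
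\[
(\bar\eta_t,\bar\gamma_t)=\zeta_t+\int F'(X_t)\xi_t\,d\bar\mu_0=\zeta_t+(\mathcal SB)_t+\int_0^tK_{t,s}\bar\gamma_s\,ds.
\]
This proves uniqueness. Conversely, the second component $\bar\gamma$ of $\mathcal V(\zeta+\mathcal SB)$, together with $\xi=\Xi(\bar\gamma,B)$, is a continuous solution. As a bounded linear image of $(\zeta,B)$, the process $(\bar\eta,\bar\gamma)$ is centered Gaussian.

Let $f\in C_c^\infty$ and $h_s=v_s\cdot\nabla f$. For almost every $(s,u)$, $h_s$ is differentiable at $X_s(u)$, with
\[
\nabla h_s(X_s)=a_s^{\top}\nabla f(X_s)+\nabla^2f(X_s)v_s(X_s).
\]
This is bounded by a multiple of $L\in L^2(\bar\mu_0)$, so \eqref{etabar} defines $\la h_s,\bar\eta_s\ra$. Since $\partial_sf(X_s)=h_s(X_s)$,
\[
\G(f(X_t))=\G(f)+\int_0^t\G(h_s(X_s))\,ds.
\]
The path $t\mapsto\nabla f(X_t)$ is bounded and is $C^1$ in $L^2(\bar\mu_0)$. The path $\xi-B$ is absolutely continuous in $L^1(\bar\mu_0)$. The product rule and integration by parts for Wiener integrals give
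\begin{align*}
\int\nabla f(X_t)\cdot\xi_t\,d\bar\mu_0={}&\int_0^t\!\!\int\nabla h_s(X_s)\cdot\xi_s\,d\bar\mu_0\,ds\\
&-\alpha\int_0^t\big(\bar\gamma_s,\la\psi\cdot\nabla f,\bar\mu_s\ra\big)_\pi ds+\la f,\bar M_t\ra,
\end{align*}
where
\[
\la f,\bar M_t\ra=\int_0^t\!\!\int\Big(\int\nabla f(X_s(u))\cdot b_s(u,x,y)\,\bar\mu_0(du)\Big)W(ds,dx,dy).
\]
Adding the two identities gives \eqref{SPDE}. The variance of $\bar M$ follows from the It\^o isometry.
\end{proof}

\section{Proof of the Main Result}\label{S:main}

We prove Theorems \ref{LLN} and \ref{CLT} together. By Lemma \ref{L:volterra},
\[
Y^N=\mathcal V(\zeta^N+\mathcal SB^N+R^N).
\]
Skorokhod convergence to a continuous path is uniform convergence. So Lemmas \ref{L:drivers} and \ref{L:unique} and the continuous mapping theorem give $Y^N\overset{d}{\to}(\bar\eta,\bar\gamma)$. By Lemma \ref{L:bound}, the clipped and unclipped algorithms agree on $[0,T]$ with probability tending to one. Together with Lemma \ref{L:flow}, this proves both theorems in cases (I) and (II), since the CLT implies the law of large numbers.

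In case (III) we must remove the cutoff. For small $\delta$, let $X^\delta$ be the flow with cutoff $\delta$. Let $T_\delta>0$ be the first time at which the distance from $\operatorname{supp}\bar\mu^\delta_t$ to $\{w=0\}$ equals $\delta$, with $T_\delta=\infty$ if there is none. This distance is continuous in $t$, because the speeds are locally bounded. If $\delta'<\delta$, then $X^\delta$ also solves the $\delta'$-equation up to time $T_\delta$. By uniqueness, the two flows agree up to that time, and $T_{\delta'}>T_\delta$ if $T_\delta<\infty$. The flows therefore combine into an admissible solution of \eqref{flow} on $[0,T_*)$, where $T_*=\sup_\delta T_\delta$. Every admissible solution on a compact interval solves a cutoff equation. This gives uniqueness and maximality, and the stated behavior at $T_*$ follows from the definition of $T_\delta$.

Fix $T<T_*$, and choose $\delta$ so that the mean-field trajectories satisfy $|w|\ge2\delta$ on $[0,T]$. We claim that, for the cutoff algorithm,
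\begin{equation}\label{max}
\max_{i\le N}\sup_t|\Theta^i_t-X^i_t|\to0\quad\text{in probability}.
\end{equation}
Given \eqref{max}, with probability tending to one no hidden unit enters $\{|w|<\delta\}$. The cutoff algorithm then coincides with \eqref{SGD}, and the proof is complete.

Both $[u_i]$ and $\kappa_i$ are bounded in case (III). By \eqref{apriori}, it suffices to show that $N^{-1/2}\max_i\sup_t|M^i_t|\to0$ in probability. A union bound and Doob's inequality for the submartingale $(|M^1_t|-\epsilon\sqrt N)_+^2$ give
\[
\PP\Big(\max_i\sup_t|M^i_t|>2\epsilon\sqrt N\Big)\le\epsilon^{-2}\,\E\big(|M^1_T|-\epsilon\sqrt N\big)_+^2.
\]
By \eqref{noise} and the independence of $u_1$ and $B^N$, for each fixed $K$,
\[
\limsup_N\E(|M^1_T|-K)_+^2\le2\limsup_N\E\int(|B^N_T|-K)_+^2\,d\bar\mu_0=2\,\E\int(|B_T|-K)_+^2\,d\bar\mu_0.
\]
The equality uses Lemma \ref{L:drivers}, which implies that $\norm{B^N_T}^2_{\mathcal H}$ is uniformly integrable. Letting $K\to\infty$ proves \eqref{max}. \qed

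\section{Sharpness}\label{S:sharp}

We prove Proposition \ref{sharp}. In each example $\bar\mu_0=\delta_u$. Hence all hidden units equal a single $\theta_k=(c_k,w_k)$, and $\G=0$.

\begin{proof}[Proof of (i)]
Here $v_t=0$ and $X_t=u$. By \eqref{system}, the $c$-component of $\xi$ solves
\[
d\xi^c_t=-\alpha\tanh^2(1)\,\xi^c_t\,dt+\alpha\tanh(1)\,dW'_t
\]
for a Brownian motion $W'$. So $\xi_t\ne0$ almost surely for each $t>0$, and $\bar\eta_t=-\xi_t\cdot\nabla\delta_u$ does not belong to $H^{-J}$. A limit in $D_{H^{-J}}([0,T])$ would have the law of $\bar\eta$, by Theorem \ref{CLT} applied with a larger order. This is impossible.
\end{proof}

\begin{proof}[Proof of (ii)]
For $\beta>1/2$, conditions (C) and (III) hold. Let $\beta\le1/2$ and suppose that the convergence holds. Then $\mu^N\to\bar\mu$ uniformly in probability. By \eqref{lower} and the continuity of $\bar\mu$, there is $t_0\in(0,T)$ such that $|\theta_k-u|\le1/2$ for all $k\le Nt_0$, with probability tending to one. The largest jump of $\sqrt N\mu^N$ also tends to zero in probability. By \eqref{lower} again,
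\begin{equation}\label{jumps}
\sqrt N\max_{k<\fl{Nt_0}}|\theta_{k+1}-\theta_k|\to0\quad\text{in probability}.
\end{equation}
Let $\hat w_k=w_k/|w_k|$, with $\hat w_k=e$ if $w_k=0$, and let
$E_k=\{0<\hat w_k\cdot x_k\le1/N,\ |x_k|\ge1\}$.
Since $d\ge2$, the conditional probability of $E_k$ given the past is at least $1/(CN)$. So, with probability bounded away from zero, some $E_k$ with $k<\fl{Nt_0}$ occurs. On $E_k\cap\{|\theta_k-u|\le1/2\}$ and for large $N$, the residual has modulus at least $1/2$, $c_k\ge1/2$, and $\sigma'(w_k\cdot x_k)\ge\beta(2N/3)^{1-\beta}$. Hence $|w_{k+1}-w_k|\ge C^{-1}N^{-\beta}\ge C^{-1}N^{-1/2}$. This contradicts \eqref{jumps}.
\end{proof}

\begin{proof}[Proof of (iii)]
For $w>0$ the model coincides with the linear model that has activation $z\mapsto z$ and input $x_+$. The linear model satisfies (A) and (I). Let $\tilde\theta_k=(\tilde c_k,\tilde w_k)$ be its iterates, driven by the same samples. With $m_j=\E x_+^j>0$, its mean-field trajectory solves
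\[
\dot X_t=V(X_t),\qquad V(c,w)=-\alpha(m_1+m_2cw)(w,c).
\]
Along this trajectory $c^2-w^2=c_0^2-1>0$, so $c\ge c_*:=(c_0^2-1)^{1/2}$. Thus $\dot w\le-\alpha m_1c_*$ while $w\ge0$, and $w$ reaches zero at a finite time. This time is $T_*$.

For the linear model, $b_t$ is $V(X_t)$ times a centered scalar variable of variance $s_t^2>0$. System \eqref{system} becomes
\[
d\xi_t=\nabla V(X_t)\xi_t\,dt+s_tV(X_t)\,dW'_t.
\]
Its solution is $\xi_t=V(X_t)\int_0^ts_r\,dW'_r$. The $w$-component $Z$ of $\xi_{T_*}$ is therefore a nondegenerate centered Gaussian variable. Choose $f\in C_c^\infty$ equal to $w$ near $X_{T_*}$. Theorem \ref{CLT} and \eqref{lower} show that $\sup_{t\le T_*}|\tilde\theta_{\fl{Nt}}-X_t|\to0$ in probability, and that $\sqrt N\tilde w_{\fl{NT_*}}\overset{d}{\to}Z$.

In particular, with probability tending to one, $3c_*/4\le\tilde c_k\le 2c_0$ and $1+\tilde c_k\tilde w_k(x_k)_+>0$ for all $k\le NT_*$. We work on this event, on which $\tilde w_k$ is nonincreasing. The ReLU and linear iterates agree up to and including the first index $k_0$ with $\tilde w_{k_0}\le0$. If $k_0\le NT_*$, then $|w_{k_0}|\le C/N$.

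As long as $c_*/2\le c_k\le3c_0$ and $|w_k|\le1$, a ReLU step changes $w_k$ by at most $C/N$, in the direction of zero, and changes $c_k$ by at most $C|w_k|/N$. By induction, for large $N$ we have $|w_k|\le C/N$ and $|c_k-c_{k_0}|\le C/N$ whenever $k_0\le k\le NT_*$. Hence $w_k=(\tilde w_k)_++O(1/N)$ for all $k\le NT_*$, and $\theta_{\fl{NT_*}}\to X_{T_*}$ in probability. It follows that $\la f,\eta^N_{T_*}\ra\overset{d}{\to}Z_+$.
\end{proof}

\section{Conclusion}\label{S:concl}

Gaussian fluctuations of mean-field SGD do not require a smooth activation. They persist for ReLU and, on regular data, down to activations with one square integrable derivative, and they obey the same SPDE as in the smooth case. The Gaussian approximation can fail when a ReLU unit reaches $w=0$. Our result gives no rate of convergence. It also does not cover ReLU networks in which $c$ and $w$ are independent Gaussians, since that law charges the region $|c|>|w|$ arbitrarily close to $w=0$.

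\appendix
\section{Proof of Lemma \ref{L:avg}}\label{App}

In every case $|\sigma(z)|\le C[z]$. This gives $|S(w,x)|\le C[w][x]$ and $|y-g_\nu|\le Cm(\nu)\ell$. By absolute continuity, for every $x$,
\[
S(w',x)-S(w,x)=\int_0^1S'\big(w+s(w'-w),x\big)\cdot(w'-w)\,ds.
\]
So (a) and (b) follow once $w\mapsto\ell S'(w)\in L^2(\pi)$ is shown to be bounded on $\R^d$ and continuous on $O$. We first take $\chi\equiv1$, and treat the cutoff at the end.

\medskip\noindent\emph{Condition (A).}
Boundedness and continuity are immediate. Moreover,
\[
|A_\nu(w')-A_\nu(w)|\le Cm(\nu)|w'-w|\int\ell|x|^2d\pi.
\]
If $\sigma'$ is differentiable, then so is $A_\nu$, by dominated convergence.

\medskip\noindent\emph{Condition (B).}
Here $\sigma'$ is bounded. For $w\neq0$, the set $\{w\cdot x=0,\ x\ne0\}$ is $\pi$-null because $q_0$ exists. Dominated convergence gives continuity at $w$. Since $g_\nu$ is continuous and positively homogeneous,
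\[
A_\nu(w)=\int_{|e|=1}\sigma'(w\cdot e)\,q(e)\,de,\qquad q(e)=\big(q_1(e)-g_\nu(e)q_0(e)\big)e,
\]
and $\norm{q}_\infty\le Cm(\nu)$. The set of $e$ for which $w\cdot e$ and $w'\cdot e$ have different signs has measure at most $C|w'-w|/|w|$. Hence
\begin{equation}\label{wedge}
|A_\nu(w')-A_\nu(w)|\le C\norm{q}_\infty|w'-w|/|w|.
\end{equation}
If $d=1$, then $A_\nu$ is constant on each open half-line. Let $d\ge2$. For a smooth function $q$, the integral is smooth in $w\ne0$. To see this, write $w/|w|=R_we_1$ with a rotation $R_w$ that is locally smooth in $w$, and substitute $R_we$ for $e$. A continuous $q$ is a uniform limit of smooth functions. By \eqref{wedge}, which applies to any bounded $q$, the corresponding integrals converge locally in $C^1$. So $A_\nu$ is $C^1$ off the origin if $q_0$ and $q_1$ are continuous.

\medskip\noindent\emph{Condition (C), away from the origin.}
Let $\omega(x)=[x]^{-d-1}$, and let $\norm{\cdot}_\omega$ be the norm of $L^2(\omega\,dx)$. The bounds on $p_0$ and $p_2$ give $\norm{\ell[x]h}_\pi\le C\norm{h}_\omega$ for functions $h$ of $x$. Every one-dimensional marginal of $\omega$ is at most $C[t]^{-2}$. Therefore, for Borel $h:\R\to\R$ and $w\ne0$,
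\begin{equation}\label{poisson}
\norm{h(w\cdot x)}_\omega^2\le C\int_\R h(z)^2\frac{|w|}{(|w|+|z|)^2}\,dz.
\end{equation}
In particular $\norm{\sigma'(w\cdot x)}_\omega^2\le C(1+1/|w|)$. Choose $h_n\in C_c^\infty(\R)$ converging to $\sigma'$ in $L^2([z]^{-2}dz)$. By \eqref{poisson}, $h_n(w\cdot x)\to\sigma'(w\cdot x)$ in $L^2(\omega\,dx)$, locally uniformly in $w\ne0$. Thus $\ell S'$ is continuous off the origin and bounded outside each neighborhood of the origin.

The function $g_\nu$ has weak gradient $\int c\sigma'(w\cdot x)w\,\nu(d\theta)$. By Minkowski's inequality, $\norm{\nabla g_\nu}_\omega\le Cm(\nu)$. We have $A_\nu(w)=\int\sigma'(w\cdot x)Q(x)\,dx$ with $Q=(p_1-g_\nu p_0)x$, and
\[
[x]\,|Q|+|\nabla(x_jQ)|\le C[x]^{-1}\omega\,\big(m(\nu)+|\nabla g_\nu|\big).
\]
Now $\partial_{w_j}h_n(w\cdot x)=x_j|w|^{-2}\,w\cdot\nabla_x\big(h_n(w\cdot x)\big)$. Integrate by parts and let $n\to\infty$. The integrals and their derivatives converge locally uniformly in $w\ne0$. Hence $A_\nu$ is $C^1$ there, with
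\[
\partial_jA_\nu(w)=-\frac1{|w|^2}\int\sigma'(w\cdot x)\,(w\cdot\nabla)(x_jQ)\,dx.
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{gradA}
|\nabla A_\nu(w)|\le Cm(\nu)\,|w|^{-1}\,\norm{[x]^{-1}\sigma'(w\cdot x)}_\omega.
\end{equation}

\medskip\noindent\emph{Condition (C), with $\sigma$ of class $C^2$ near $0$.}
Write $\sigma'=h^{(1)}+h^{(2)}$, where $h^{(1)}\in C^1_c$ and $h^{(2)}$ vanishes for $|z|\le\epsilon$. Keeping $g_\nu$ fixed, split $S'$ and $A_\nu$ accordingly. The part coming from $h^{(1)}$ is handled as under (A). By \eqref{poisson},
\[
\norm{h^{(2)}(w\cdot x)}^2_\omega\le C\min(|w|,1).
\]
So the other parts of $\ell S'$ and $A_\nu$ are bounded and continuous on $\R^d$. Wherever $h^{(2)}(w\cdot x)\ne0$, we have $[x]^{-1}\le|w|/\epsilon$. By \eqref{gradA} applied to $h^{(2)}$, the gradient of the second part of $A_\nu$ is at most $Cm(\nu)\min(|w|^{1/2},1)$. This part is therefore $C^1$ on $\R^d$ with gradient bounded by $Cm(\nu)$. Cases (I) and (II) are now proved.

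\medskip\noindent\emph{The cutoff.}
In case (III), $g_\nu$ is the output of a network without cutoff in which $c$ is replaced by $\chi(w)c$. This replacement does not increase $m(\nu)$, so the estimates under (B) and (C) apply. Put $\Psi(w)=(y-g_\nu,\sigma(w\cdot x))_\pi$. On $\{|w|>\delta/4\}$, these estimates show that $|\Psi|\le Cm(\nu)[w]$, that $\nabla\Psi$ is locally Lipschitz, and that $|\nabla\Psi|+|\nabla^2\Psi|\le Cm(\nu)$ almost everywhere. They also show that either $\nabla\Psi$ is differentiable there for every $\nu$, or $\bar\mu_0$ has a density. Since $A_\nu=\chi\nabla\Psi+\Psi\nabla\chi$ and $\nabla\chi$ has compact support, (c) and (d) follow. Finally, $\ell\chi(w)\sigma'(w\cdot x)x$ is bounded and continuous in $L^2(\pi)$ by the estimates above, and so is $\ell\sigma(w\cdot x)\nabla\chi(w)$ by dominated convergence. This gives (a) and (b). \qed

\begin{thebibliography}{99}

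\bibitem{BH} W. Braun and K. Hepp. The Vlasov dynamics and its fluctuations in the $1/N$ limit of interacting classical particles. \emph{Comm. Math. Phys.} 56 (1977), 101--113.

\bibitem{CRBV} Z. Chen, G. M. Rotskoff, J. Bruna and E. Vanden-Eijnden. A dynamical central limit theorem for shallow neural networks. \emph{NeurIPS}, 2020. arXiv:2008.09623.

\bibitem{CB} L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018. arXiv:1805.09545.

\bibitem{DGLMNS} A. Descours, A. Guillin, G. Lacour, M. Michel, B. Nectoux and P. Stos. Quantifying uncertainty in wide two-layer neural networks: on the law of the limiting fluctuation process. arXiv:2606.05982, 2026.

\bibitem{DGMN} A. Descours, A. Guillin, M. Michel and B. Nectoux. Law of large numbers and central limit theorem for wide two-layer neural networks: the mini-batch and noisy case. \emph{J. Mach. Learn. Res.} 25 (2024), 1--76.

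\bibitem{DL} A. Descours and G. Lacour. Fluctuations of nonlinear observables in mean field neural network training. arXiv:2610.09768, 2026.

\bibitem{GGK} B. Gess, R. S. Gvalani and V. Konarovskyi. Conservative SPDEs as fluctuating mean field limits of stochastic gradient descent. arXiv:2207.05705, 2022.

\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{MMN} S. Mei, A. Montanari and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{Proc. Natl. Acad. Sci. USA} 115 (2018), E7665--E7671.

\bibitem{PPP} R. Petit, C. Poon and G. Peyr\'e. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.

\bibitem{RVE} G. M. Rotskoff and E. Vanden-Eijnden. Trainability and accuracy of artificial neural networks: an interacting particle system approach. \emph{Comm. Pure Appl. Math.} 75 (2022), 1889--1935.

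\bibitem{Sacks} J. Sacks. Asymptotic distribution of stochastic approximation procedures. \emph{Ann. Math. Statist.} 29 (1958), 373--405.

\bibitem{SSLLN} J. Sirignano and K. Spiliopoulos. Mean field analysis of neural networks: a law of large numbers. \emph{SIAM J. Appl. Math.} 80 (2020), 725--752.

\bibitem{SSCLT} J. Sirignano and K. Spiliopoulos. Mean field analysis of neural networks: a central limit theorem. \emph{Stochastic Process. Appl.} 130 (2020), 1820--1852. arXiv:1808.09372.

\bibitem{Woj} S. Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530, 2020.

\end{thebibliography}

\end{document}
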